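\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
{\large\bf A note on the integral test for fixed-time stability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A theorem of Lu, Liu and Chen states that a continuous function $V\ge 0$, whose Dini derivative is at most $-\mu(V)<0$ whenever $V>0$, vanishes from time $\int_0^\infty dv/\mu(v)$ on, provided this integral is finite. We prove it by enclosing the region under the graph of $1/\mu$ in an open set and computing the area of one rectangle. The rate $\mu$ need only be measurable, and $V$ need not be absolutely continuous. No inverse function, chain rule or comparison equation is used. Their fixed-time synchronization theorem, for connected undirected networks with sufficiently strong coupling, follows in a few lines.
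\end{abstract}

Key words: Fixed-time stability; Finite-time stability; Dini derivative; Synchronization

\section{Introduction}

A control task often has a deadline, which asymptotic stability alone cannot guarantee to meet. Two stronger notions address this. Under finite-time stability, every trajectory arrives at the equilibrium (Haimo 1986; Bhat and Bernstein 2000; Moulay and Perruquetti 2006). Under fixed-time stability, one deadline serves for all trajectories (Polyakov 2012). For the scalar equation
\begin{align}\label{ode}
\dot V(t)=-\mu(V(t)),
\end{align}
both properties are decided by the integral of $1/\mu$, a quantity that goes back to Osgood (1898). Lu, Liu and Chen (2016) stated the corresponding test for a general inequality in the Dini derivative, and applied it to synchronization and consensus. That test is their Theorem 1, and it is Theorem \ref{fixed} below.

Three arguments for results of this type are in use. Lu, Liu and Chen (2016) invert the function $V(t)$ for equation (\ref{ode}), and only sketch the case of an inequality. Bhat and Bernstein (2000), Aldana-L\'opez et al.\ (2019, Theorem 17) and Garg (2026, Theorem 2) solve a scalar equation and invoke a comparison lemma, under extra conditions on the rate. The shortest argument we know, and the closest to ours, is that of Lu, Liu and Chen (2021, Proposition 1):
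\begin{align}\label{chain}
\frac{d}{dt}\int_0^{V(t)}\frac{dv}{\mu(v)}=\frac{\dot V(t)}{\mu(V(t))}\le -1 .
\end{align}
This settles the case in which $\mu$ is continuous and $V$ is differentiable, and we do not claim to shorten it there. The theorem, however, makes neither assumption, and without them (\ref{chain}) is not yet a proof (see Remark \ref{compare}). In this note we give a short, direct proof of the full statement.

The idea is to read the integral in (\ref{chain}) as an area and to enlarge the region to an open set. At every level $v$, this set contains a rectangle of height $1/m$ for some $m<\mu(v)$. In a suitable short time $h$, the function $V$ falls from $v$ by at least $mh$, so it sweeps out an area of at least $h$.

We write
\begin{align*}
D_+V(t)=\liminf_{h\downarrow 0}\frac{V(t+h)-V(t)}{h},
\end{align*}
and $D^+V(t)$ for the corresponding upper limit. An upper bound on $D^+V$ is also one on $D_+V$. Area means planar Lebesgue measure. We use two basic facts about it. The region under the graph of a nonnegative measurable function has area equal to the integral of that function. The area of a measurable set is the infimum of the areas of its open supersets, and the supremum of those of its compact subsets (Rudin 1987, Theorem 2.20).

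\begin{proposition}\label{upper}
Let $0<b<\infty$, let $\mu:(0,b]\to(0,\infty)$ be measurable, and let
\begin{align*}
\int_0^b\frac{dv}{\mu(v)}<T<\infty .
\end{align*}
Suppose that $V:[0,T]\to[0,\infty)$ is continuous, that $V(0)\le b$, and that $D_+V(t)\le-\mu(V(t))$ whenever $t<T$ and $0<V(t)\le b$. Then $V(T)=0$.
\end{proposition}

\begin{proof}
Enclose the region $\{(v,y):0<v\le b,\ 0\le y\le 1/\mu(v)\}$ in an open set $U\subset(0,\infty)\times\mathbb R$ of area less than $T$. For $v\ge0$, let $G(v)$ be the area of the part of $U$ to the left of $v$. Then $G$ is continuous, nondecreasing, less than $T$, and zero only at $0$. The times $t\in[0,T]$ such that
\begin{align}\label{good}
V(t)\le b\qquad\text{and}\qquad t+G(V(t))\le T
\end{align}
form a closed set containing $0$. Let $s$ be the last of them. If $s=T$, then $G(V(T))=0$ and we are done.

Suppose $s<T$. Then $v=V(s)>0$, for otherwise both inequalities in (\ref{good}) would be strict at $s$ and would persist beyond $s$. The open set $U$ contains the compact segment $\{v\}\times[0,1/\mu(v)]$. Hence it contains a rectangle $[v-\eta,v]\times[0,1/m]$ with $\eta>0$ and $0<m<\mu(v)$. Since $D_+V(s)<-m$, there is a positive $h<\min\{\eta/m,\,T-s\}$ with $V(s+h)\le v-mh$. The rectangle $[v-mh,v]\times[0,1/m]$ lies in $U$ and has area $h$, so
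\begin{align*}
G(V(s+h))\le G(v)-h .
\end{align*}
Thus (\ref{good}) holds at $s+h$, a contradiction.
\end{proof}

\begin{remark}
The devices are classical. The open set is a geometric form of the Vitali--Carath\'eodory majorant. Such a majorant is combined with a last-point argument in the proof of the fundamental theorem of calculus in Rudin (1987, Theorem 7.21). Here it is placed over the axis of values of $V$ rather than over the time axis, and $G$ replaces the integral in (\ref{chain}).
\end{remark}

For example, $\mu(v)=\alpha v^{p}$ with $\alpha>0$ and $0\le p<1$ gives the familiar settling-time bound $b^{1-p}/(\alpha(1-p))$. The theorem of Lu, Liu and Chen is also a special case.

\begin{theorem}\label{fixed}
Let $a>0$, and let $\mu_1$ on $(0,a)$ and $\mu_2$ on $[a,\infty)$ be positive measurable functions with
\begin{align*}
\omega_1=\int_0^a\frac{dv}{\mu_1(v)}<\infty,\qquad
\omega_2=\int_a^\infty\frac{dv}{\mu_2(v)}<\infty .
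\end{align*}
Let $V:[0,\infty)\to[0,\infty)$ be continuous and satisfy
\begin{align*}
D_+V(t)\le\begin{cases}
-\mu_1(V(t)),&0<V(t)<a,\\
-\mu_2(V(t)),&V(t)\ge a .
\end{cases}
\end{align*}
Then $V(t)=0$ for every $t\ge\omega_1+\omega_2$.
\end{theorem}

\begin{proof}
Join $\mu_1$ and $\mu_2$ into one function $\mu$, and put $b=\max\{a,V(0)\}$. Since $1/\mu>0$ on $(b,\infty)$, we have $\int_0^b dv/\mu(v)<\omega_1+\omega_2$. So Proposition \ref{upper} applies to every $T\ge\omega_1+\omega_2$.
\end{proof}

\begin{remark}
Measurability is needed for the integrals to make sense. Continuity of $V$ is implicit in the original statement, where $V$ is evaluated along a trajectory. It cannot be dropped: $2-t+\lfloor t\rfloor$ has right derivative $-1$ everywhere and stays in $(1,2]$.
\end{remark}

\begin{remark}\label{compare}
In this generality one can hope for (\ref{chain}) only almost everywhere, and that alone is not enough. Let $C$ be the Cantor function, extended by $C(t+1)=C(t)+1$, and let $\mu=1$ on $(0,2]$. The continuous function $1-t+C(t)$ satisfies (\ref{chain}) almost everywhere and never vanishes. Nor may one assume absolute continuity, since $\max\{2-t-C(t),0\}$ satisfies the Dini inequality.

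The shortest completion of (\ref{chain}) that we know uses three theorems. Dini's monotonicity criterion shows that $V$ is nonincreasing. Lebesgue's differentiation theorem then gives $\mu(V)\,dt\le-dV$ on $\{V>0\}$. The substitution rule for Stieltjes integrals finishes the proof. The first of these three is itself usually proved by a last-point argument. Proposition \ref{upper} runs that argument once and needs neither of the other two. It also needs no separate proof that $V$ stays below $b$, or that $V$ stays at $0$ after arriving there.
\end{remark}

Replacing the open superset by a compact subset gives the converse estimate, which is a form of Osgood's criterion.

\begin{proposition}\label{lower}
Let $\mu:(0,\infty)\to(0,\infty)$ be measurable. Let $V:[0,T]\to[0,\infty)$ be continuous, with $D^+V(t)\ge-\mu(V(t))$ whenever $t<T$ and $V(t)>0$. If $T<\int_0^{V(0)}dv/\mu(v)\le\infty$, then $V(T)>0$.
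\end{proposition}

\begin{proof}
Take a compact set $K\subset\{(v,y):0<v\le V(0),\ 0\le y<1/\mu(v)\}$ of area $\kappa>T$, and let $G(v)$ be the area of its part to the left of $v$. Let $s$ be the last time in $[0,T]$ with $s+G(V(s))\ge\kappa$; the time $0$ qualifies. Since $\kappa>T$, we have $v=V(s)>0$. It remains to show that $s=T$.

Suppose $s<T$. The section of $K$ over $v$ is compact, so it lies strictly below height $1/m$ for some $m>\mu(v)$. By compactness of $K$, the same is true over an interval $[v-\eta,v]$ with $0<\eta<v$. Since $D^+V(s)>-m$, there is a positive $h<\min\{\eta/m,\,T-s\}$ with $V(s+h)\ge v-mh$. Then $G(V(s+h))\ge G(v)-h$, contrary to the choice of $s$.
\end{proof}

\begin{remark}
By the two propositions, a nonnegative solution of (\ref{ode}) with $V(0)>0$ has settling time exactly $\int_0^{V(0)}dv/\mu(v)$, finite or not. If a solution starts from every positive value, the settling times are therefore bounded if and only if $\int_0^\infty dv/\mu(v)<\infty$. These are the necessary and sufficient conditions in Proposition 1 of Lu, Liu and Chen (2016).
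\end{remark}

\section{Applications: Synchronization and consensus in finite and fixed time}

We now treat the networks of Lu, Liu and Chen (2016). The models and the Lyapunov computation are theirs. We normalize the Lyapunov function differently, so that Proposition \ref{upper} applies directly.

There are $N\ge2$ nodes with states $x_i=(x_i^1,\dots,x_i^n)^T\in\mathbb R^n$. The matrices $A=(a_{ij})$ and $B=(b_{ij})$ are symmetric and irreducible, with nonnegative entries and zero diagonal. The continuous map $f:\mathbb R^n\to\mathbb R^n$ satisfies, for some $\delta\ge0$ and all $u,w$,
\begin{align}\label{quad}
(u-w)^T(f(u)-f(w))\le\delta\|u-w\|^2 .
\end{align}
A solution means a continuous function on $[0,\infty)$ whose right derivative satisfies the equation at every time. Weaker solutions are discussed in Remark \ref{weak}.

\subsection{Finite-time synchronization}

Let $\mu$ be positive on $(0,\infty)$, with $\mu(0)=0$. Assume that $v/\mu(v)$ is nondecreasing and that $\int_0^1dv/\mu(v)<\infty$. Then $1/\mu$ is integrable on every bounded interval. Put $\phi_\mu(z)=\mu(z^2)/z$ for $z\ne0$ and $\phi_\mu(0)=0$, and let $\phi_\mu$ act on vectors coordinatewise. Consider
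\begin{align}\label{net1}
\dot x_i=f(x_i)+\alpha\sum_{j=1}^Na_{ij}\phi_\mu(x_j-x_i),\qquad \alpha>0 .
\end{align}
The coupling has the attractive sign, which is the one used in the original computation. With $x^\star=\frac1N\sum_ix_i$, define
\begin{align*}
S=\sum_{k,i,j}|x_i^k-x_j^k|^2=2N\sum_i\|x_i-x^\star\|^2,\qquad
E_{\mu,A}=\sum_{k,i,j}a_{ij}\,\mu(|x_i^k-x_j^k|^2).
\end{align*}
Synchronization means $S=0$.

Let $\bar a>0$ be any constant such that $E_{\mu,A}\ge\bar a\mu(S)$ for all states. To see that one exists, let $S>0$ and let $d$ be the largest of the numbers $|x_i^k-x_j^k|^2$ with $a_{ij}>0$. Any two nodes are joined by a path with fewer than $N$ edges. So, for an integer $r$ with $2^r\ge nN^4$,
\begin{align}\label{edge}
d\le S\le 2^rd .
\end{align}
Hence $\mu(d)\ge(d/S)\mu(S)\ge2^{-r}\mu(S)$, and $2^{-r}$ times the least positive entry of $A$ will do.

Since $\sum_i(x_i-x^\star)=0$, we have $\dot S=4N\sum_i(x_i-x^\star)^T(\dot x_i-f(x^\star))$. Applying (\ref{quad}) and pairing the coupling terms $(i,j)$ and $(j,i)$ gives
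\begin{align}\label{diss}
\dot S\le2\delta S-2N\alpha E_{\mu,A}\le 2\delta S-2N\alpha\bar a\,\mu(S).
\end{align}

\begin{theorem}\label{finsync}
Under the assumptions above, let $b>0$ and
\begin{align*}
0<p\le2N\alpha\bar a-\frac{2\delta b}{\mu(b)} .
\end{align*}
Every solution of (\ref{net1}) with $S(0)\le b$ is synchronized for all $t\ge p^{-1}\int_0^b dv/\mu(v)$.
\end{theorem}

\begin{proof}
When $0<S\le b$, we have $S\le\mu(S)\,b/\mu(b)$, so (\ref{diss}) gives $\dot S\le-p\mu(S)$. Proposition \ref{upper} gives $S=0$ beyond the stated time, and continuity gives it at that time.
\end{proof}

\begin{remark}
Lu, Liu and Chen work with $V=\frac12\sum_i\|x_i-x^\star\|^2=S/(4N)$. Their proof replaces $\mu(S)$ by $\mu(V)$, which tacitly assumes $\mu(4Nv)\ge\mu(v)$. Under that assumption their Theorem 2 follows from ours. Take
\begin{align*}
b=4NV(0),\qquad p=4N\Big(\frac{\alpha\bar a}{2}-\frac{2\delta V(0)}{\mu(V(0))}\Big),
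\end{align*}
and note that $\int_0^b dv/\mu(v)\le4N\int_0^{V(0)}dv/\mu(v)$. The fixed-time theorem below does not need that assumption.
\end{remark}

\subsection{Fixed-time synchronization}

Let $\nu$ be positive on $(0,\infty)$, with $\nu(0)=0$. Assume that $v/\nu(v)$ is nonincreasing, that $\nu(u+v)\le c_\nu(\nu(u)+\nu(v))$ for a constant $c_\nu$, and that $\int_1^\infty dv/\nu(v)<\infty$. With $\beta>0$, consider the switched network
\begin{align}\label{net2}
\dot x_i=\begin{cases}
f(x_i)+\beta\sum_{j}b_{ij}\phi_\nu(x_j-x_i),&t<t^*,\\
f(x_i)+\alpha\sum_{j}a_{ij}\phi_\mu(x_j-x_i),&t\ge t^* .
\end{cases}
\end{align}
Let $\bar b>0$ be any constant such that $E_{\nu,B}\ge\bar b\nu(S)$ for all states. One exists because $\nu$ is nondecreasing, so (\ref{edge}) for the matrix $B$ gives $\nu(S)\le\nu(2^rd)\le(2c_\nu)^r\nu(d)$.

\begin{theorem}\label{fixsync}
Under the assumptions above, let
\begin{align*}
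0<p\le2N\alpha\bar a-\frac{2\delta}{\mu(1)},\qquad
0<q\le2N\beta\bar b-\frac{2\delta}{\nu(1)},\qquad
t^*=\frac1q\int_1^\infty\frac{dv}{\nu(v)} .
\end{align*}
Every solution of (\ref{net2}) is synchronized for all
\begin{align*}
t\ge\frac1p\int_0^1\frac{dv}{\mu(v)}+\frac1q\int_1^\infty\frac{dv}{\nu(v)} .
\end{align*}
\end{theorem}

\begin{proof}
Put $W=\max\{S-1,0\}$. When $t<t^*$ and $W>0$, we have $S\le\nu(S)/\nu(1)$, so (\ref{diss}) for $\beta,B,\nu$ gives $\dot W\le-q\nu(1+W)$. For $b=W(0)+1$,
\begin{align*}
\int_0^b\frac{dv}{q\nu(1+v)}<t^* .
\end{align*}
Proposition \ref{upper} gives $W(t^*)=0$, that is, $S(t^*)\le1$. Now apply Theorem \ref{finsync} from time $t^*$, with $b=1$.
\end{proof}

Theorem 3 of Lu, Liu and Chen (2016) is the case
\begin{align*}
p=\frac{\alpha\bar a}{2}-\frac{2\delta}{\mu(1)},\qquad q=\frac{\beta\bar b}{2}-\frac{2\delta}{\nu(1)},
\end{align*}
where both numbers are understood to be positive. (Their displayed bound repeats the factor $\bar b$, a misprint that is absent from their proof.) Theorem \ref{fixsync} guarantees the same deadline with coupling strengths smaller by a factor $4N$.

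\begin{remark}\label{weak}
If $\mu$ and $\nu$ are continuous on $(0,\infty)$, both theorems also hold for locally absolutely continuous functions that satisfy the equations almost everywhere. Indeed, (\ref{diss}) then holds almost everywhere. Averaging it over $[t,t+h]$ gives the same bound on $D^+S(t)$ at every time with $S(t)>0$, and the proofs use nothing more.
\end{remark}

\subsection{Finite-time and fixed-time consensus}

The consensus problem is the case $f=0$, $n=1$ and $\alpha=\beta=1$, in which we may take $\delta=0$. We keep the assumptions on $A$, $B$, $\mu$ and $\nu$.

\begin{theorem}
In this case, every solution of (\ref{net1}) with $S(0)>0$ is in consensus for all
\begin{align*}
t\ge\frac1{2N\bar a}\int_0^{S(0)}\frac{dv}{\mu(v)} .
\end{align*}
If $t^*\ge(2N\bar b)^{-1}\int_1^\infty dv/\nu(v)$, every solution of (\ref{net2}) is in consensus for all
\begin{align*}
t\ge t^*+\frac1{2N\bar a}\int_0^1\frac{dv}{\mu(v)} .
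\end{align*}
\end{theorem}

\begin{proof}
Take $p=2N\bar a$. Apply Theorem \ref{finsync} with $b=S(0)$, and Theorem \ref{fixsync} with $q=(t^*)^{-1}\int_1^\infty dv/\nu(v)$.
\end{proof}

\section{Conclusion}

For a continuous Lyapunov function and a positive measurable rate, the integral test for fixed-time stability follows from one open set and one last-point argument. The same argument with a compact set shows that the integral is the exact settling time of the scalar equation. Since the differential inequality is required only below a given level, the estimate applies directly to the synchronization and consensus models above.

\bigskip
\noindent{\bf\Large References}
\begin{description}

\item
Osgood, W. F. (1898). Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy--Lipschitz'schen Bedingung. \emph{Monatsh. Math. Phys.}, 9, 331--345.

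\item
Haimo, V. T. (1986). Finite time controllers. \emph{SIAM J. Control Optim.}, 24(4), 760--770.

\item
Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

\item
Bhat, S. P., and Bernstein, D. S. (2000). Finite-time stability of continuous autonomous systems. \emph{SIAM J. Control Optim.}, 38(3), 751--766.

\item
Moulay, E., and Perruquetti, W. (2006). Finite time stability and stabilization of a class of continuous systems. \emph{J. Math. Anal. Appl.}, 323, 1430--1443.

\item
Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. \emph{IEEE Trans. Autom. Control}, 57(8), 2106--2110.

\item
Lu, W., Liu, X., and Chen, T. (2016). A note on finite-time and fixed-time stability. \emph{Neural Networks}, 81, 11--15. Statement numbers refer to the preprint arXiv:1507.07160.

\item
Aldana-L\'opez, R., G\'omez-Guti\'errez, D., Jim\'enez-Rodr\'iguez, E., S\'anchez-Torres, J. D., and Defoort, M. (2019). On the design of new classes of fixed-time stable systems with predefined upper bound for the settling time. arXiv:1901.02782.

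\item
Lu, W., Liu, X., and Chen, T. (2021). Finite time convergence of pinning synchronization with linear and nonlinear controllers. arXiv:2103.01397.

\item
Garg, K. (2026). Equivalence of finite- and fixed-time stability to asymptotic stability. arXiv:2603.22802.

\end{description}

\end{document}
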